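# Leverage-adjusted cross-validation and the price of unknown heteroskedasticity in selecting a linear estimator

Claude

*Autonomous unpublished manuscript*

We study data-driven choice among linear estimators when the errors are independent, with unknown and unequal variances bounded away from zero and infinity. A feasible criterion, leverage-adjusted cross-validation (LCV), is introduced. We assume bounded smoothing matrices with leverages in $[0,1]$, and moment and summability conditions weaker than those used by Andrews (1991) for the infeasible generalized $C_L$ criterion. LCV then satisfies an oracle inequality in which each candidate pays an explicit charge for its own leverages. It is asymptotically optimal if the largest leverage of the best candidate tends to zero. Given an upper bound on the variances, it suffices that this candidate's sum of squared leverages be negligible relative to its total risk.

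When the criterion's cap is large enough, the charge is sharp in the worst case over families of estimators, among rules that are optimal whenever a zero-leverage candidate is best. At leverage $\rho$ the worst-case factor is $(1+\rho^2)/(1-\rho)^2$. For nested least squares, with an unrestricted mean and variances in a known interval, we find a necessary and sufficient condition on the design for some rule to be asymptotically optimal whenever the minimal total risk diverges. When the condition holds, LCV is such a rule, and it needs $2+\delta$ error moments rather than eight.

## 1. Introduction

Let $y=(y_1,\dots,y_n)'$ be generated by

$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,$$

where the $e_i$ are independent with mean zero and variances $\sigma_i^2$. Both $\mu=(\mu_1,\dots,\mu_n)'$ and $\Omega=\operatorname{diag}(\sigma_i^2)$ are unknown, and the means and error distributions may change with $n$. A finite set $\mathscr H_n$ indexes estimators $\hat\mu(h)=M_n(h)y$ with nonrandom matrices $M_n(h)$. The loss, risk, and total risk are

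$$L_n(h)=n^{-1}\|\mu-\hat\mu(h)\|^2,\qquad R_n(h)=\mathrm EL_n(h),\qquad r_n(h)=nR_n(h).$$

As in Li (1987) and Andrews (1991), a selection rule $\hat h$ is called *asymptotically optimal* if

$$L_n(\hat h)\big/\min_hL_n(h)\xrightarrow{p}1\tag{1.1}$$

and

$$R_n(\hat h)\big/\min_hR_n(h)\xrightarrow{p}1.\tag{1.2}$$

We ask when this can be achieved without knowing $\Omega$, and how much must be lost when it cannot. The answers involve the *leverages* $m_i(h)$, which are the diagonal elements of $M_n(h)$. Write

$$\rho_n(h)=\max_im_i(h),\qquad S_n(h)=\sum_{i=1}^nm_i(h)^2.$$

We use the four examples of Andrews (1991).

*Example 1. Model selection.* Here $\mathscr H_n=\{1,\dots,N_n\}$, and $M_n(h)$ projects orthogonally onto the first $h$ of $N_n\le n$ linearly independent regressors.

*Example 2. Series estimation.* This is Example 1 with $\mu_i=f(z_i)$ and with basis functions of $z_i$ as regressors.

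*Example 3. Additive interactive regression.* The function $f$ is a sum of a fixed number $D$ of components, each with its own series. The index $h$ is a $D$-vector of nonnegative series lengths, and $M_n(h)$ is a projection of rank $h'\mathbf 1$.

*Example 4. Nearest neighbors.* Here $\mathscr H_n\subset\{1,\dots,n\}$, and $\hat\mu_i(h)$ averages the responses at the $h$ design points nearest to $z_i$, with weights $w_{n,h}(1),\dots,w_{n,h}(h)$. Every leverage equals $w_{n,h}(1)$.

Andrews has two general optimality theorems. The first (Theorem 2.1\*) concerns the generalization of Mallows' (1973) criterion,

$$\|y-\hat\mu(h)\|^2+2\operatorname{tr}M_n(h)\Omega.$$

It assumes $4m$ error moments and $\sum_hr_n(h)^{-m}\to0$. The criterion is infeasible in general.

The second (Theorem 4.1\*) concerns delete-one cross-validation (CV). It adds *consistency*, meaning $\min_hL_n(h)\xrightarrow{p}0$, and three conditions on the delete-one estimators. In Examples 1 and 2 the resulting Theorem 4.2\* requires eight moments, $\min_hr_n(h)\to\infty$, consistency, leverages bounded away from one, and *balance*. Balance means that $\rho_n(h)$ is at most a constant times $n^{-1}\operatorname{tr}M_n(h)$ for every $h$.

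Later optimality results for feasible criteria include Hansen and Racine (2012), Liu and Okui (2013), and Hansen (2014). Their conditions for least squares also restrict the leverages of every candidate. Arlot (2009) treats regressograms with a random design. Anatolyev (2021) permits many regressors by using unbiased estimates of the individual variances, which rely on a linear model for the mean. Baraud (2000) and Peng, Li, and Yang (2025) obtain results under low moment conditions with homoskedastic errors. Chetverikov (2024) surveys the area. We know of no earlier necessary and sufficient condition for feasible optimality under heteroskedasticity, and of no sharp bound for the case in which optimality fails.

Our procedure is defined as follows. Let

$$\phi(x)=\frac{1+x^2}{(1-x)^2}\quad(0\le x<1),\qquad\phi(1)=\infty.$$

For $\gamma\ge1$ put

$$g_i(h,\gamma)=\min\{\phi(m_i(h)),\gamma\},\qquad c_i(h,\gamma)=\big(2m_i(h)-(\gamma-1)(1-m_i(h))^2\big)_+ .$$

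Fix a cap $\Gamma\in(1,\infty)$ and an upper bound $K_n\in(0,\infty]$ for the variances. The value $K_n=\infty$ is allowed, with $\infty\cdot0=0$.

*Leverage-adjusted cross-validation (LCV).* Let $(\hat h,\hat\gamma)$ minimize

$$LCV_n(h,\gamma)=\sum_{i=1}^ng_i(h,\gamma)\big(y_i-\hat\mu_i(h)\big)^2+K_n\sum_{i=1}^nc_i(h,\gamma)\tag{1.3}$$

over $\mathscr H_n\times[1,\Gamma]$, and select $\hat h$.

For $\gamma=1$ this is Mallows' criterion with $K_n$ in place of the variance. For $K_n=\infty$ the rule minimizes

$$\sum_{i=1}^n\big(1+m_i(h)^2\big)\left(\frac{y_i-\hat\mu_i(h)}{1-m_i(h)}\right)^2$$

over the candidates with $\phi(\rho_n(h))\le\Gamma$. For least squares, this is CV with the extra weights $1+m_i(h)^2$.

Several ingredients have precedents. Inflating squared residuals by a function of the self-weight is classical; see Rice (1984) and Härdle, Hall, and Marron (1988). In image denoising, Xie, Wang, and Ji (2020) minimize an observable upper bound on risk, and Tachella, Davies, and Jacques (2024) study the cost of an unknown noise level. Our use of moment bounds and a union bound follows Li (1987). Our lower bounds use the familiar fact that a random mean can imitate additional noise, which also limits confidence sets when the variance is unknown [Baraud (2004)].

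Section 2 gives the oracle inequality and the optimality of LCV. Section 3 shows that the inequality is sharp. Section 4 gives the necessary and sufficient condition for nested least squares. Section 5 collects the results by example, section 6 discusses extensions and limitations, and section 7 contains the proofs.

## 2. Leverage-adjusted cross-validation

Let $\|M\|$ denote the largest singular value of $M$. We assume that there are constants $\Lambda,\kappa<\infty$, $a>0$, and $p>2$ such that, for all large $n$ and all $i$ and $h$,

$$\|M_n(h)\|\le\Lambda,\qquad 0\le m_i(h)\le1,\tag{B.1}$$

$$a\le\sigma_i^2\le K_n,\qquad\mathrm E|e_i|^p\le\kappa,\tag{B.2}$$

and such that

$$\sum_{h\in\mathscr H_n}r_n(h)^{-p/2}\to0.\tag{B.3}$$

The last assumption offers three alternatives.

**(B.4)** At least one of the following holds:

(a) $K_n=\infty$ for all $n$.

(b) $p\ge4$ and $\sum_hr_n(h)^{1-p/2}\to0$.

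(c) Every $M_n(h)$ is an orthogonal projection. There is a constant $b_0$ such that, for all $n$ and $d\ge1$, the ranges of all candidates of rank at most $d$ lie in one subspace of dimension at most $b_0d$.

Apart from $0\le m_i(h)\le1$ and the choice of $K_n$, these assumptions follow from those of Andrews' Theorem 2.1\*. To see this, take $p=4m$, note that $p/2-1\ge m$, and read his (A.1) as a bound on singular values, as in Li (1987). Since $\sigma_i^2\le\kappa^{2/p}$, any sequence $K_n\to\infty$ may be used without prior knowledge of the variances.

Define

$$U_n(h)=\min_{1\le\gamma\le\Gamma}\Big\{\gamma\,r_n(h)+K_n\sum_{i=1}^nc_i(h,\gamma)\Big\}.\tag{2.1}$$

The weights in (1.3) are chosen so that $\mathrm E\,LCV_n(h,\gamma)-\operatorname{tr}\Omega$ lies between $r_n(h)$ and the expression in braces; see (7.4). Thus the criterion does not understate the risk of any candidate, and it needs to be accurate only at a good one.

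**Theorem 2.1.** *Under (B.1)–(B.4), the LCV choice $\hat h$ satisfies*

$$\max\{nL_n(\hat h),\,nR_n(\hat h)\}\le(1+o_p(1))\min_{h\in\mathscr H_n}U_n(h).\tag{2.2}$$

*In addition,*

$$\min_{h\in\mathscr H_n}L_n(h)/R_n(h)\ge1-o_p(1).\tag{2.3}$$

To evaluate $U_n(h)$, define for $\mathbf m\in[0,1]^n$, $r>0$, and $K<\infty$

$$\Delta(\mathbf m,r,K)=\max\Big\{2\sum_im_it_i:\ 0\le t_i\le K,\ \sum_i(1-m_i)^2t_i\le r\Big\}.\tag{2.4}$$

Let $\mathbf m(h)$ be the vector of leverages of candidate $h$.

**Proposition 2.1.** *Suppose $\mathbf m(h)\in[0,1]^n$ and $r_n(h)>0$.*

*(i) If $\phi(\rho_n(h))\le\Gamma$, then $U_n(h)\le\phi(\rho_n(h))\,r_n(h)$.*

*(ii) If $0<\varepsilon\le\Gamma-1$, then $U_n(h)\le(1+\varepsilon)r_n(h)+(2+1/\varepsilon)K_nS_n(h)$.*

*(iii) If $K_n<\infty$ and $\Gamma\ge\max\{5,\ 1+4K_nS_n(h)/r_n(h)\}$, then*

$$U_n(h)=r_n(h)+\Delta(\mathbf m(h),r_n(h),K_n).$$

*Under (B.2), the condition on $\Gamma$ in (iii) holds for every $h$ if $\Gamma\ge1+4K_n/a$.*

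**Corollary 2.1.** *Assume (B.1)–(B.4). Suppose there are nonrandom $h_n\in\mathscr H_n$ with $R_n(h_n)/\min_hR_n(h)\to1$ such that*

$$\rho_n(h_n)\to0\qquad\text{or}\qquad K_nS_n(h_n)/r_n(h_n)\to0.\tag{2.5}$$

*Then LCV is asymptotically optimal, for any fixed $\Gamma>1$.*

*Remark.* Condition (2.5) involves a single candidate, which the user need not know. Consistency and conditions on delete-one estimators are not required. The second alternative in (2.5) allows even the best candidate to have some leverages equal to one.

*Examples 1–3 (cont.).* Conditions (B.1) and (B.4)(c) hold automatically, and (B.3) can be replaced by

$$\min_{h\in\mathscr H_n}r_n(h)\to\infty.\tag{B.3$'$}$$

**Corollary 2.2.** *Assume (B.3′) and (B.2), with $p>2$ in Examples 1 and 2 and $p>2D$ in Example 3. Then (2.2) holds, and LCV is asymptotically optimal under (2.5). Consistency and balance together imply (2.5).*

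The corresponding moment requirements in Andrews' Theorem 4.2\* are $p=8$ and $p=4(D+1)$.

*Remark.* Corollary 2.2 is false for ordinary CV. In Example 1, take the two regressors $(0,0,1,\dots,1)'$ and $(1,1,0,\dots,0)'$, standard normal errors, and $\mu=(n^{1/4},0,\dots,0)'$. Then $r_n(1)=n^{1/2}+1$ and $r_n(2)=n^{1/2}/2+2$. The CV sum of squares of model 1, minus that of model 2, is

$$y_1^2+y_2^2-2(y_1-y_2)^2=-n^{1/2}+O_p(n^{1/4}).$$

Hence CV incurs twice the minimal risk in the limit. LCV with a fixed finite $K_n\ge1$ is optimal here, because $S_n(2)\le2$.

*Example 4 (cont.).* Li (1985, Lemma 4.1) gives conditions on the weights that imply the norm bound in (B.1).

**Corollary 2.3.** *In Example 4, let $K_n=\infty$. Assume (B.1), (B.2), consistency, and $n^{1-2/p}\min_hR_n(h)\to\infty$. Then LCV is asymptotically optimal.*

For the same rate condition, Andrews' Theorem 4.3\* uses twice as many moments. It also needs a bounded regression function and a decay rate for $w_{n,h}(1)$.

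## 3. The price of unknown heteroskedasticity

By Proposition 2.1(iii), LCV may exceed the total risk of a candidate by the amount $\Delta$. We now show that this charge cannot be reduced in general. In the proof, the variable $t_i$ of (2.4) is a part of the variation in $y_i$ that could be either noise or irregular signal.

A *rule* is any possibly randomized function of $y$ with values in $\mathscr H_n$. It may depend on the matrices $M_n(h)$ and on known variance bounds, but not otherwise on $\mu$ or $\Omega$. Let $\mathscr N(a,K)$ be the class of sequences of distributions that have normal errors, have variances in $[a,K]$, and satisfy (B.3′).

**Theorem 3.1.** *Fix $K\in(0,\infty)$. For $n\ge4$, let $\mathbf m_n\in[0,1]^n$ and $q_n\to\infty$ satisfy $\|\mathbf m_n\|^2=O(q_n)$. There is a family with $\mathscr H_n=\{0,1\}$ satisfying (B.1), in which $M_n(0)=0$ and $M_n(1)$ has leverages $\mathbf m_n$, that has the following property.*

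*Let $\tilde h$ be any rule that satisfies (1.1) or (1.2) along every sequence in $\bigcup_{a>0}\mathscr N(a,K)$ for which $h=0$ minimizes the risk. Then for each $\varepsilon>0$ there is a sequence in $\bigcup_{a>0}\mathscr N(a,K)$ along which $|r_n(1)/q_n-1|\le\varepsilon$ for large $n$ and*

$$P\Big(r_n(\tilde h)\ge(1-\varepsilon)\big[q_n+\Delta(\mathbf m_n,q_n,K)\big]\Big)\to1.$$

*Remarks.* (1) The restriction $\|\mathbf m_n\|^2=O(q_n)$ excludes no relevant risk level, because $S_n(h)\le r_n(h)/a$ under (B.2).

(2) LCV with $K_n=K$ meets the requirement on $\tilde h$, by Corollary 2.1. With a sufficiently large fixed $\Gamma$ it attains the lower bound, by Proposition 2.1(iii).

(3) The lower bound carries over to the loss, by (2.3).

Taking all leverages equal gives an explicit constant.

**Corollary 3.1.** *Let $0<\rho<1$.*

*(i) Assume (B.1)–(B.4) and $\Gamma\ge\phi(\rho)$. If a risk-minimizing candidate has all leverages at most $\rho$, then the ratios in (1.1) and (1.2) for LCV are at most $\phi(\rho)+o_p(1)$.*

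*(ii) Take the family of Theorem 3.1 with $\mathbf m_n=(\rho,\dots,\rho)'$. For every rule $\tilde h$ as in that theorem and every $\varepsilon>0$, there is a sequence in $\bigcup_{a>0}\mathscr N(a,K)$ along which*

$$P\big(R_n(\tilde h)\ge(\phi(\rho)-\varepsilon)R_n(1)\big)\to1.$$

## 4. Existence of an optimal rule for nested least squares

Theorem 3.1 uses a least favorable family. For Examples 1 and 2 there is also a lower bound that applies to every design. Fix $0<a<K<\infty$ throughout this section.

**Proposition 4.1.** *In Examples 1 and 2, let $h_n\in\mathscr H_n$ with $h_n\to\infty$, and write $m_i=m_i(h_n)$. Let $t_i=t_{ni}\in[0,K-a]$ satisfy $\sum_it_i=O(h_n)$. Suppose $\tilde h$ satisfies (1.1) or (1.2) along every sequence in $\mathscr N(a,K)$ for which $h=1$ minimizes the risk. Then for each $\varepsilon>0$ there is a sequence in $\mathscr N(a,K)$ along which, with probability tending to one,*

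$$\frac{R_n(\tilde h)}{R_n(h_n)}\ge1+\frac{2\sum_im_it_i}{ah_n+\sum_i(1-m_i)t_i}-\varepsilon.\tag{4.1}$$

Consider the design condition

$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \max_{d\le h\le N_n}\ \frac1h\sum_{i=1}^nm_i(h)^2=0,\tag{L}$$

where an empty maximum is zero. Since $\sum_im_i(h)=h$, this says that the leverage-weighted average of the leverages is small in all large models.

**Theorem 4.1.** *In Examples 1 and 2, the following are equivalent.*

*(i) Condition (L) holds.*

*(ii) LCV with $K_n=K$ and any fixed $\Gamma>1$ is asymptotically optimal along every sequence that satisfies (B.3′) and satisfies (B.2) for some $p>2$.*

*(iii) Some rule satisfies (1.1) or (1.2) along every sequence in $\mathscr N(a,K)$.*

*Remarks.* (1) If any rule is optimal for all normal sequences, then LCV is optimal for all error distributions with $2+\delta$ bounded moments and the same variance bounds.

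(2) The infeasible generalized $C_L$ criterion is optimal on $\mathscr N(a,K)$ for every design [Andrews (1991, Corollary 2.1\*)]. Condition (L) therefore identifies exactly the designs for which it has a feasible substitute.

(3) When (L) fails, LCV is still optimal for those means that satisfy (2.5).

## 5. Summary of results for Examples 1–4

In Examples 1 and 2, under (B.3′) and (B.2) with $p>2$, LCV obeys (2.2) for every design and is optimal under (2.5). With known variance bounds, it is optimal for all means satisfying (B.3′) exactly when some rule is, namely under (L).

In Example 3, the oracle inequality and the sufficiency of (2.5) hold with $p>2D$.

In Example 4, under (B.1), (B.2), and consistency, LCV with $K_n=\infty$ is optimal when $n^{1-2/p}\min_hR_n(h)\to\infty$.

## 6. Extensions

Suppose the loss is $n^{-1}(\mu-\hat\mu)'W(\mu-\hat\mu)$, where $W$ is a known diagonal matrix with diagonal elements bounded away from zero and infinity. Replace $y$ by $W^{1/2}y$ and $M_n(h)$ by $W^{1/2}M_n(h)W^{-1/2}$. This leaves the leverages unchanged. It preserves (B.1)–(B.3) and (B.4)(a) or (b), provided $K_n$ bounds the transformed variances. In these cases Theorem 2.1 and Corollary 2.1 extend to the weighted loss.

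We note three limitations. First, the lower bounds let the mean vary freely with $n$. They do not exclude better performance when the mean is known to be smooth or to lie in a given linear model.

Second, the constant $\phi(\rho)$ is shown to be exact over linear estimators, not over least squares estimators alone. For a design with $m_i=h_n/n\to\rho$, take $t_i=K-a$ in (4.1) and let $a/K\to0$. This gives the lower bound $(1+\rho)/(1-\rho)$. Both it and $\phi(\rho)$ equal $1+2\rho+O(\rho^2)$, but we have not closed the gap between them.

Third, dependent errors are not covered.

## 7. Proofs

We drop the subscript $n$, and also the argument $h$ when it is clear. Put $A=I-M$ and $v_j=(M'M)_{jj}$. Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C$ do not depend on $n$ or $h$. Since $r=\|A\mu\|^2+\sum_jv_j\sigma_j^2$,

$$\|A\mu\|^2\le r,\qquad S\le\|M\|_F^2=\sum_jv_j\le r/a,\qquad v_j\le\Lambda^2.\tag{7.1}$$

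By (B.3), $r_*=\min_hr(h)\to\infty$.

We use two standard inequalities. The first is that, for nonrandom $u$ and $Q$,

$$\|u'e\|_p\le C\|u\|,\qquad\Big\|\sum_{j\ne k}Q_{jk}e_je_k\Big\|_p\le C\Big(\sum_{j\ne k}Q_{jk}^2\Big)^{1/2}.\tag{7.2}$$

Indeed, the inequalities of Burkholder (1973) and Minkowski give $\|\sum_kd_k\|_p^2\le C\sum_k\|d_k\|_p^2$ for martingale differences $d_k$. Apply this first to $d_k=u_ke_k$. Then apply it to $d_k=e_k\sum_{j<k}(Q_{jk}+Q_{kj})e_j$, whose two factors are independent.

The second is the maximal form of Bennett's inequality [Freedman (1975)]. If $Y_j\le\beta$ are independent with mean zero and $\sum_j\mathrm EY_j^2\le V$, then for $x>0$

$$P\Big(\max_k\sum_{j\le k}Y_j\ge x\Big)\le\Big(\frac{3V}{\beta x}\Big)^{x/\beta}.\tag{7.3}$$

**Lemma 7.1.** *Let $T(h)=\|A\mu\|^2+\sum_jv_je_j^2$. Under (B.1)–(B.3):*

*(a) $\max_h|nL(h)-T(h)|/r(h)\xrightarrow{p}0$.*

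*(b) $\min_hT(h)/r(h)\ge1-o_p(1)$.*

*(c) $T(h_n)/r(h_n)\xrightarrow{p}1$ for every nonrandom sequence $h_n$.*

*Consequently (2.3) holds, and (1.1) implies (1.2) for every rule.*

*Proof.* We have

$$nL-T=-2(M'A\mu)'e+\sum_{j\ne k}(M'M)_{jk}e_je_k.$$

By (7.1), (7.2), and $\|M'M\|_F\le\Lambda\|M\|_F$, this has $L^p$ norm at most $Cr^{1/2}$. Markov's inequality, a union bound, and (B.3) give (a).

Fix $\varepsilon>0$, and choose $\tau$ so that $\mathrm E(e_j^2-\tau)_+\le\kappa\tau^{1-p/2}\le\varepsilon a$. Let $T^\tau$ be $T$ with $e_j^2$ replaced by $\min(e_j^2,\tau)$. Then $T\ge T^\tau$ and $\mathrm E(T-T^\tau)\le\varepsilon r$. Since $\sum_jv_j^2\le\Lambda^2r/a$, Hoeffding's inequality gives

$$P(|T^\tau-\mathrm ET^\tau|>\varepsilon r)\le2\exp\{-2a\varepsilon^2r/(\tau\Lambda)^2\}\le Cr^{-p/2}.$$

So $T(h)\ge(1-2\varepsilon)r(h)$ for all $h$, with probability tending to one. This is (b). Also $\mathrm E|T-r|\le2\varepsilon r+(\operatorname{var}T^\tau)^{1/2}\le2\varepsilon r+Cr^{1/2}$, which gives (c).

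Parts (a) and (b) give (2.3). If $\tilde h$ satisfies (1.1) and $h^*$ minimizes the risk, then

$$R(\tilde h)\le(1+o_p(1))L(\tilde h)\le(1+o_p(1))L(h^*)=(1+o_p(1))R(h^*).\qquad\square$$

**Lemma 7.2.** *Under (B.1)–(B.3) and either (B.4)(b) or (B.4)(c),*

$$\max_h\ \sup_{\gamma\ge1}\ \frac1{r(h)}\Big(\sum_jc_j(h,\gamma)(e_j^2-\sigma_j^2)\Big)_+\xrightarrow{p}0.$$

*Proof.* Fix $h$, and label the observations so that $m_1\ge\dots\ge m_n$. We can write $c_j=2m_j\theta(m_j)$, where $\theta(0)=0$ and

$$\theta(x)=\Big(1-\frac{(\gamma-1)(1-x)^2}{2x}\Big)_+\qquad(0<x\le1).$$

The function $\theta$ is nondecreasing with values in $[0,1]$. Summation by parts therefore gives, for every $\gamma\ge1$,

$$\sum_jc_j(e_j^2-\sigma_j^2)\le2H(h),\qquad H(h)=\max_{0\le k\le n}\sum_{j\le k}m_j(e_j^2-\sigma_j^2).$$

Fix $\varepsilon>0$. Put $s=\min(p/2,2)>1$ and $\eta=2(s-1)\varepsilon/p$. Let $\mathcal E$ be the event that $m_j(h)e_j^2\le\eta r(h)$ for all $j$ and $h$. In the original labeling, Markov's inequality gives

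$$P(\mathcal E^c)\le\kappa\eta^{-p/2}J,\qquad J=\sum_j\max_h\big(m_j(h)/r(h)\big)^{p/2}.$$

Under (B.4)(b), $m_j^{p/2}\le m_j^2$. Hence $J\le a^{-1}\sum_hr(h)^{1-p/2}\to0$ by (7.1).

Under (B.4)(c), the candidates with $2^k\le r(h)<2^{k+1}$ have rank at most $2^{k+1}/a$. Their ranges lie in a subspace whose projection $\Pi_k$ has trace at most $b_02^{k+1}/a$. For these candidates $m_j(h)\le(\Pi_k)_{jj}\le1$. Hence

$$J\le\sum_{k:\,2^{k+1}>r_*}2^{-kp/2}\,b_02^{k+1}/a\to0.$$

Thus $P(\mathcal E)\to1$ in both cases.

In both cases we also have $\sum_jm_j^s\le r/a$. Under (b) this holds because $s=2$. Under (c) it holds because $\sum_jm_j=\|M\|_F^2$. Let $\beta=\eta r$ and $X_j=\min(m_je_j^2,\beta)$. Then $X_j-\mathrm EX_j\le\beta$, and

$$\sum_j\operatorname{var}X_j\le\beta^{2-s}\sum_jm_j^s\,\mathrm E|e_j|^{2s}\le C\beta^{2-s}r.$$

On $\mathcal E$ we have $m_j(e_j^2-\sigma_j^2)\le X_j-\mathrm EX_j$. By (7.3),

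$$P\big(\mathcal E\cap\{H(h)\ge\varepsilon r\}\big)\le(C\beta^{1-s}/\varepsilon)^{\varepsilon/\eta}\le C'r^{-p/2}.$$

Sum over $h$ and use (B.3). $\square$

*Proof of Theorem 2.1.* Inequality (2.3) is part of Lemma 7.1. To prove (2.2), let $G=\operatorname{diag}(g_i(h,\gamma))$ and $Q=A'GA$. The first sum in (1.3) is $y'Qy$. The definitions give

$$g_j(1-m_j)^2=1+m_j^2-c_j,$$

including when $m_j=1$. Therefore

$$Q_{jj}=1-c_j+v_j^\gamma,\qquad v_j^\gamma=m_j^2+\sum_{i\ne j}g_iM_{ij}^2.$$

Since $1\le g_i\le\gamma$, we have $v_j\le v_j^\gamma\le\gamma v_j$ and $\|A\mu\|^2\le\mu'Q\mu\le\gamma\|A\mu\|^2$. Put $T(h,\gamma)=\mu'Q\mu+\sum_jv_j^\gamma e_j^2$. Expanding $y'Qy$ gives

$$LCV(h,\gamma)-\|e\|^2=T(h,\gamma)+\sum_jc_j(K_n-e_j^2)+Z(h,G),\tag{7.4}$$

where $T(h)\le T(h,\gamma)\le\gamma T(h)$ and

$$Z(h,G)=2\mu'A'GAe+\sum_{j\ne k}(A'GA)_{jk}e_je_k.$$

We next bound $Z$ uniformly in $h$ and $\gamma$. Let $F$ be a nonrandom diagonal matrix with $0\le F\le I$. Then $\|A'FA\mu\|\le(1+\Lambda)r^{1/2}$. The off-diagonal elements of $A'FA$ are those of $-FM-M'F+M'FM$, a matrix whose Frobenius norm is at most $(2+\Lambda)\|M\|_F$. By (7.1) and (7.2), $\|Z(h,F)\|_p\le Cr^{1/2}$.

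Now $Z$ is linear in its second argument, and

$$G=I+\int_1^\gamma F_x\,dx,\qquad F_x=\operatorname{diag}\big(1\{\phi(m_i)>x\}\big).$$

Minkowski's inequality yields

$$\Big\|\sup_{1\le\gamma\le\Gamma}|Z(h,G)|\Big\|_p\le\|Z(h,I)\|_p+\int_1^\Gamma\|Z(h,F_x)\|_p\,dx\le C\Gamma r^{1/2}.$$

By Markov's inequality and (B.3),

$$\max_h\sup_{1\le\gamma\le\Gamma}|Z(h,G)|/r(h)\xrightarrow{p}0.\tag{7.5}$$

The middle term of (7.4) is nonnegative when $K_n=\infty$. Otherwise it is at least $-\sum_jc_j(e_j^2-\sigma_j^2)$, to which Lemma 7.2 applies. In either case,

$$LCV(\hat h,\hat\gamma)-\|e\|^2\ge T(\hat h)-o_p(1)\,r(\hat h).\tag{7.6}$$

Let $U^\circ=\min_hU(h)$. There is nothing to prove for those $n$ with $U^\circ=\infty$. For the others, let the nonrandom pair $(h^\circ,\gamma^\circ)$ attain the minimum, and note that $\gamma^\circ r(h^\circ)\le U^\circ$. By (7.4), (7.5), and Lemma 7.1(c),

$$LCV(h^\circ,\gamma^\circ)-\|e\|^2\le\gamma^\circ T(h^\circ)+K_n\sum_jc_j(h^\circ,\gamma^\circ)+o_p(1)\,r(h^\circ)=(1+o_p(1))U^\circ.$$

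Because $(\hat h,\hat\gamma)$ minimizes the criterion, this and (7.6) give

$$T(\hat h)-o_p(1)\,r(\hat h)\le(1+o_p(1))U^\circ.$$

Lemma 7.1(b) now gives $r(\hat h)\le(1+o_p(1))U^\circ$. The same bound then holds for $T(\hat h)$, and by Lemma 7.1(a) it holds for $nL(\hat h)$. $\square$

*Proof of Proposition 2.1.* For (i), take $\gamma=\phi(\rho(h))$. Since $\phi$ is increasing, every $c_i$ vanishes.

For (ii), take $\gamma=1+\varepsilon$ and use

$$(2+1/\varepsilon)x^2-2x+\varepsilon(1-x)^2=\big((1+\varepsilon)x-\varepsilon\big)^2/\varepsilon\ge0.$$

For (iii), let $\psi(\gamma)=\gamma r+K_n\sum_ic_i(h,\gamma)$. Attach the multiplier $\gamma-1\ge0$ to the last constraint in (2.4). Linear programming duality gives $r+\Delta=\min_{\gamma\ge1}\psi(\gamma)$. The function $\psi$ is convex, and its right derivative at $\Gamma$ is

$$r-K_n\sum_{i:\,\phi(m_i)>\Gamma}(1-m_i)^2.$$

If $\phi(m_i)>\Gamma\ge5=\phi(1/2)$, then $m_i>1/2$ and $(\Gamma-1)(1-m_i)^2<2m_i\le4m_i^2$. So the derivative is at least $r-4K_nS/(\Gamma-1)\ge0$, and the minimum is attained in $[1,\Gamma]$. The last assertion follows from $S\le r/a$ and $K_n\ge a$. $\square$

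*Proof of Corollary 2.1.* Under the first alternative in (2.5), use Proposition 2.1(i). Under the second, use Proposition 2.1(ii) and let $\varepsilon\downarrow0$. In both cases $U(h_n)/r(h_n)\to1$. Then (2.2) gives (1.2), and (2.2) together with (2.3) gives (1.1). $\square$

*Proof of Corollary 2.2.* Put $D=1$ in Examples 1 and 2. A candidate of rank at most $d$ uses at most the first $d$ terms of each series, so (B.4)(c) holds with $b_0=D$. There are at most $(d+1)^{D-1}$ candidates of rank $d$, and each has $r(h)\ge ad$. Thus

$$\sum_hr(h)^{-p/2}\le\sum_{d\ge0}(d+1)^{D-1}\max(r_*,ad)^{-p/2}.$$

For $p>2D$ this tends to zero by dominated convergence, so Theorem 2.1 and Corollary 2.1 apply.

Consistency and (2.3) imply $R(h^*)\to0$ for a risk minimizer $h^*$. Under balance, $\rho(h^*)\le Cn^{-1}\operatorname{tr}M(h^*)\le CR(h^*)/a\to0$. $\square$

*Proof of Corollary 2.3.* The sum in (B.3) is at most $(n^{1-2/p}\min_hR(h))^{-p/2}\to0$. As in the preceding proof, $R(h^*)\to0$. All leverages of $h^*$ are equal, so $\rho(h^*)^2=S(h^*)/n\le R(h^*)/a\to0$. Apply Corollary 2.1. $\square$

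Both lower bounds rest on the next lemma.

**Lemma 7.3.** *Let $a>0$ and $\Theta=\operatorname{diag}(t_i)$ with $0\le t_i\le K$. Let $\nu\in\mathbb R^n$ and $q_n\to\infty$ satisfy $\|\nu\|^2+\operatorname{tr}\Theta=O(q_n)$. Let $B_1,B_2$ be sequences of matrices with bounded norms. Suppose a rule $\tilde h$ and sets $\mathscr H_n^0\subset\mathscr H_n$ satisfy $P(\tilde h\in\mathscr H_n^0)\to1$ when $y\sim N(\nu,aI+\Theta)$.*

*Then there are nonrandom vectors $\mu$ such that $P(\tilde h\in\mathscr H_n^0)\to1$ when $y\sim N(\mu,aI)$, and*

$$\|B_l\mu\|^2=\|B_l\nu\|^2+\operatorname{tr}(B_l'B_l\Theta)+o(q_n),\qquad l=1,2.$$

*Proof.* Draw $\mu\sim N(\nu,\Theta)$, and then draw $y\sim N(\mu,aI)$. Marginally $y\sim N(\nu,aI+\Theta)$. Hence $\pi_n=\mathrm E\,P(\tilde h\notin\mathscr H_n^0\mid\mu)\to0$. By Markov's inequality, the conditional probability is at most $\pi_n^{1/2}$ with probability tending to one.

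The variable $\|B_l\mu\|^2$ has mean $\|B_l\nu\|^2+\operatorname{tr}(B_l'B_l\Theta)$. Its variance is

$$2\|\Theta^{1/2}B_l'B_l\Theta^{1/2}\|_F^2+4\|\Theta^{1/2}B_l'B_l\nu\|^2=O(q_n).$$

So it lies within $q_n^{3/4}$ of its mean with probability tending to one. For large $n$, some realization of $\mu$ has all three properties. $\square$

*Proof of Theorem 3.1.* Write $q=q_n$. Let $M=M(1)$ have diagonal $\mathbf m_n$, and let its only nonzero off-diagonal elements be among

$$M_{12}=1-m_1,\quad M_{21}=1-m_2,\quad M_{34}=-1-m_3,\quad M_{43}=-1-m_4.$$

Then $\|M\|\le3$. The orthonormal vectors $u=2^{-1/2}(1,1,0,\dots,0)'$ and $u^\dagger=2^{-1/2}(0,0,1,1,0,\dots,0)'$ satisfy $Au=0$ and $Au^\dagger=2u^\dagger$.

Let $t^*$ attain $\Delta=\Delta(\mathbf m_n,q,K)$, and put $b=q-\sum_i(1-m_i)^2t_i^*\ge0$. Fix $\delta\in(0,1/2)$ and define

$$a=\delta K,\qquad t_i=(1-\delta)t_i^*,\qquad X=b+\delta q+\sum_im_i^2t_i.$$

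Then $a+t_i\le K$ and $\delta q\le X=O(q)$. Since $1\le2(1-m_i)^2+2m_i^2$, we also have $\sum_it_i=O(q)$. Choose $\nu$ in the span of $u$ and $u^\dagger$ with

$$\|A\nu\|^2=b+\delta q,\qquad\|\nu\|^2=(1-\delta)X.$$

This is possible because $(1-\delta)X\ge(b+\delta q)/4$.

Under $y\sim N(\nu,aI+\Theta)$ we have $r(0)=(1-\delta)X\to\infty$ and $r(1)\ge X$. This sequence belongs to $\mathscr N(a,K)$, and $h=0$ minimizes the risk. By hypothesis and Lemma 7.1, $\tilde h$ satisfies (1.2). Since $r(1)/r(0)\ge1/(1-\delta)$, it follows that $P(\tilde h=0)\to1$.

Apply Lemma 7.3 with $B_1=I$ and $B_2=A$. Under the resulting sequence $N(\mu,aI)$ we still have $P(\tilde h=0)\to1$. Now, however,

$$r(0)=(1-\delta)X+\sum_it_i+o(q)\ge(1-\delta)^2\Big[b+\sum_i(1+m_i^2)t_i^*\Big]+o(q).$$

The bracket equals $q+\Delta$. The four off-diagonal elements of $M$ contribute only $O(1)$ to $\operatorname{tr}(A'A\Theta)$ and to $\|M\|_F^2$. Therefore

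$$r(1)=b+\delta q+\sum_i(1-m_i)^2t_i+\delta K\|\mathbf m_n\|^2+o(q).$$

This lies between $q+o(q)$ and $(1+C\delta)q+o(q)$, with $C$ independent of $\delta$. In particular, the sequence belongs to $\mathscr N(a,K)$. Taking $\delta$ small completes the proof. $\square$

*Proof of Corollary 3.1.* Part (i) follows from (2.2), (2.3), and Proposition 2.1(i). For (ii), take $q_n=n(1-\rho)^2K$. The maximum in (2.4) is attained at $t_i=K$, so $q_n+\Delta=n(1+\rho^2)K=\phi(\rho)q_n$. Apply Theorem 3.1. $\square$

*Proof of Proposition 4.1.* Write $h=h_n$. Choose an orthonormal basis $u_1,\dots,u_n$ such that $M(k)=\sum_{j\le k}u_ju_j'$ for $k\le N_n$. Put $\omega_j=u_j'(aI+\Theta)u_j\in[a,K]$. Fix $0<\delta<a/(6K)$ and let

$$\nu=\sum_{j\le h}(\omega_j-\delta a)^{1/2}u_j,\qquad\text{so that}\qquad\|\nu\|^2=(1-\delta)ah+\sum_im_it_i.$$

Under $y\sim N(\nu,aI+\Theta)$,

$$r(k)=\sum_{k<j\le h}(\omega_j-\delta a)+\sum_{j\le k}\omega_j\ge\|\nu\|^2+\delta ak,$$

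with equality for $k\le h$. Thus $k=1$ minimizes the risk, and $ah/2\le r(1)\le Kh$. The sequence belongs to $\mathscr N(a,K)$, and (B.3) holds by the proof of Corollary 2.2. By hypothesis and Lemma 7.1, $\tilde h$ satisfies (1.2), which forces $\tilde h/h\xrightarrow{p}0$. Hence $P(\tilde h\le k_0)\to1$ for $k_0=\lfloor\delta h\rfloor$.

Apply Lemma 7.3 with $q_n=h$, $B_1=I-M(k_0)$, and $B_2=I-M(h)$. Under the resulting sequence $N(\mu,aI)$ we have $P(\tilde h\le k_0)\to1$ and

$$r(h)=ah+\sum_i(1-m_i)t_i+o(h).\tag{7.7}$$

Both $\|M(k_0)\nu\|^2$ and $\operatorname{tr}M(k_0)\Theta$ are at most $Kk_0$. So, for all $k\le k_0$,

$$r(k)\ge\|B_1\mu\|^2\ge ah+\sum_i(1+m_i)t_i-3\delta Kh+o(h).\tag{7.8}$$

The right side of (7.8) is at least $ah/2+o(h)$, and $r(k)\ge a\delta h$ for $k>k_0$. Hence this sequence also belongs to $\mathscr N(a,K)$. Dividing (7.8) by (7.7) gives (4.1) with $3\delta K/a+o(1)$ in place of $\varepsilon$. Take $\delta$ small. $\square$

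*Proof of Theorem 4.1.* Suppose (L) holds, and let $h^*$ minimize the risk. We have $S(h)\le h$ and $r(h)\ge ah$. Thus, for every $d$,

$$\frac{S(h^*)}{r(h^*)}\le\frac d{r_*}+\frac1a\max_{d\le h\le N_n}\frac{S(h)}h.$$

Let $n\to\infty$ and then $d\to\infty$. This gives (2.5), and (ii) follows from Corollary 2.2. Clearly (ii) implies (iii).

Finally, suppose that a rule $\tilde h$ satisfies (iii) and that (L) fails. Then along some subsequence there are $h_n\to\infty$ and a constant $c>0$ with $S(h_n)\ge ch_n$.

A sequence of distributions given on this subsequence can be completed by taking $\mu=nu_n$ and $\Omega=aI$ at the other sample sizes, where then $r_*\ge\min(n^2,an)$. So the proof of Proposition 4.1 applies along the subsequence.

Take $t_i=(K-a)m_i(h_n)$. Then $\sum_it_i=(K-a)h_n$, and the fraction on the right side of (4.1) is at least $2c(K-a)/K$. For small $\varepsilon$, (1.2) therefore fails along a sequence in $\mathscr N(a,K)$. By Lemma 7.1, (1.1) fails as well. This contradicts (iii). $\square$
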